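\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ASV}{\mathsf{ASV}}
\newcommand{\SV}{\mathsf{SV}}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\hDS}{\widehat{\mathsf{DS}}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\num}[1]{\langle #1\rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\title{The Adversarial Stackelberg Value of Discounted-Sum Games\\ with Several Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader commits to a pure strategy in a deterministic turn-based game on a weighted graph, and $k$ followers answer with the pure Nash equilibrium that is worst for her. Payoffs are discounted sums with a common rational discount factor $\lambda$. The supremum of what the leader can secure is her adversarial Stackelberg value. For every $k\geq 2$ and every $\lambda$, we determine whether one can decide if this value strictly exceeds a given rational: one can if and only if $k=2$ and $1/\lambda$ is an integer. With three followers the value cannot even be approximated, whatever $\lambda$ is, although approximation is known to be possible with one follower. Our algorithm for two followers rests on the closure of monotone planar sets under medians, and it also covers one follower. The only case left, one follower and non-integral $1/\lambda$, is at least as hard as the open target discounted-sum problem.
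\end{abstract}

\section{Introduction}

This paper is about the power of commitment in non-zero sum games played on graphs with discounted-sum payoffs. One player, the \emph{leader}, makes her strategy public. The others, the \emph{followers}, then play a Nash equilibrium of the game that remains. There are usually several equilibria, and the leader cannot choose among them. Her \emph{adversarial Stackelberg value} ($\ASV$) is the supremum of the payoffs that she can secure against all of them. This is the quantitative form of non-cooperative rational synthesis~\cite{KPV16,CFGR16}, where the leader is a program and the followers are its selfish users.

Filiot, Gentilini and Raskin~\cite{FGR20} studied this value for a single follower. For discounted sums they left exact comparison with a threshold open, and related the difficulty to the \emph{target discounted-sum problem} ({\sf TDS})~\cite{BHO15}, an open question about expansions in non-integral bases. They then showed that the value can be approximated, by solving a \emph{gap problem}.

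Rational synthesis was designed for environments with many agents, so one wants to know what happens with more followers. It is tempting to regard {\sf TDS} as the only obstacle. One could then avoid it either by approximating, or by taking a discount factor such as $1/2$, for which {\sf TDS} is decidable. We show that both routes are closed as soon as there are three followers, and that the second one works for two.

\paragraph{Main contributions}
Throughout, games are deterministic and turn-based, strategies are pure, and all players have the same discount factor. The \emph{threshold problem} asks whether $\ASV(v)>c$.

\begin{theorem}\label{thm:main}
Fix $k\geq 2$ and a rational $\lambda\in(0,1)$. The threshold problem for games with $k$ followers and discount factor $\lambda$ is decidable if $k=2$ and $1/\lambda$ is an integer, and is $\Sigma^0_1$-complete otherwise. If $k\geq 3$, the gap problem is undecidable as well.
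\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{c|l|l}
followers & $1/\lambda\in\N$ & $1/\lambda\notin\N$\\ \hline
$1$ & decidable (Thm.~\ref{thm:dec}) & open, {\sf TDS}-hard (Prop.~\ref{prop:tds})\\
$2$ & decidable (Thm.~\ref{thm:dec}) & undecidable (Thm.~\ref{thm:two})\\
$\geq 3$ & undecidable, even with a gap (Thm.~\ref{thm:three}) & undecidable, even with a gap (Thm.~\ref{thm:three})
\end{tabular}
\caption{The problem ``$\ASV(v)>c$'' for a rational discount factor $\lambda$.}
\end{table}

First, we give the algorithm. The leader destroys an unwanted equilibrium by promising some follower a better payoff elsewhere. Promises are real numbers that she chooses, so the state space is infinite even for $\lambda=1/2$. We describe it by a greatest fixed point (Lemma~\ref{lem:gfp}). With two followers, this fixed point is governed by finitely many real numbers, and the main step is to prove that they are rational (Lemmas~\ref{lem:key} and~\ref{lem:rational}). The proof uses that a downward closed subset of the plane is closed under coordinatewise medians, which fails in dimension three.

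Second, we give the two reductions. A chain of promises can simulate a counter machine up to errors that all point in one direction. Two chains with opposite directions give an exact simulation, provided that they follow the same instructions. Three followers can interleave two such chains (Theorem~\ref{thm:three}). With two followers we run the chains in separate branches. When $1/\lambda$ is not an integer, the leader can be made to record the instructions beforehand in the digits of her own accumulated payoff, and this ties the branches together (Theorem~\ref{thm:two}).

Our algorithm comes with no complexity bound. For two followers, we do not settle the non-strict comparison $\ASV(v)\geq c$, nor the gap problem when $1/\lambda\notin\N$.

\paragraph{Closely related work}
Rational synthesis was introduced in~\cite{FKL10,KPV16}. Against Nash equilibria, it is decidable for $\omega$-regular objectives and any number of followers~\cite{KPV16,CFGR16}. The study of one follower in~\cite{FGR20} was continued for mean payoff in~\cite{BGR21}. For discounted sums and several followers, the cooperative variant is studied in~\cite{GSW15}. In the adversarial variant, Brice, Raskin and van den Bogaard~\cite{BRB23} show that verifying a given finite-state strategy is {\sf TDS}-hard and recursively enumerable. Brice~\cite[Sect.~8.6]{Bri26} deduces that synthesis is {\sf TDS}-hard. To our knowledge, neither decidability nor undecidability was known for any $k\geq2$ and any $\lambda$.

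Non-cooperative synthesis is known to be undecidable for energy objectives~\cite{Bri26}, for reachability costs with negative weights~\cite{BGR24}, and in stochastic games~\cite{KTS24}. It is also undecidable with one follower when preferences are arbitrary $\omega$-automatic relations given in the input~\cite{BFGR26}. Discounted sums with integral $1/\lambda$ are particular $\omega$-automatic preferences, and Theorem~\ref{thm:dec} shows that this last result does not specialize to them. For games in normal form, see~\cite{CGM17}.

We borrow several ideas. Promised payoffs as state variables are classical in repeated games~\cite{APS90}, and rescaled residual thresholds are the ``gaps'' of~\cite{BHO15}. Lemma~\ref{lem:helly} is an instance of a known property of relations closed under a majority operation~\cite{BP75,JCC98}. Simulations with one-sided errors are familiar from lossy counter machines~\cite{May03}, and our hard instances have the shape of centipede games~\cite{Ros81}.

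\paragraph{Structure of the paper}
Sect.~\ref{sec:prelim} fixes the definitions. Sect.~\ref{sec:dec} contains the algorithm, and Sect.~\ref{sec:undec} the lower bounds. Two routine proofs are given in the Appendix.

\section{Preliminaries and notations}\label{sec:prelim}

\paragraph{Games, plays and histories}
A \emph{game with $k$ followers} consists of a finite directed graph $(V,E)$ in which every vertex has an outgoing edge, a partition $V_0,\dots,V_k$ of $V$, weight functions $w_0,\dots,w_k:E\to\Q$, and a rational discount factor $\lambda\in(0,1)$. Player~$i$ owns $V_i$. Player~$0$ is the leader and the others are the followers. We allow parallel edges; they can be removed by storing the last edge in the vertex. A \emph{sink} is a vertex of the leader whose only edge is a loop with zero weights. We fix an integer $M\geq W/(1-\lambda)$, where $W$ is the largest absolute value of a weight.

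A \emph{play} is an infinite path $\pi=e_0e_1\cdots$ and a \emph{history} is a finite one. We write $\pi_{\leq n}$ for the prefix with $n$ edges and $\pi_{\geq n}$ for the rest. For plays and histories alike, $\DS_i(\pi)=\sum_n\lambda^nw_i(e_n)\in[-M,M]$.

\paragraph{Strategies and the adversarial Stackelberg value}
A strategy of Player~$i$ maps each history ending in $V_i$ to an outgoing edge. Fix an initial vertex $v$ and a strategy $\sigma$ of the leader. A tuple of strategies of the followers is a \emph{Nash response} to $\sigma$ if no follower can increase his payoff from $v$ by changing only his own strategy. Let $\NE_v(\sigma)$ be the set of plays from $v$ produced by Nash responses to $\sigma$, and let
\[
\ASV(\sigma)(v)=\inf_{\pi\in\NE_v(\sigma)}\DS_0(\pi),\qquad \ASV(v)=\sup_\sigma\ASV(\sigma)(v).
\]
For $k=1$ this is the value of~\cite{FGR20}. Adding a follower who owns no vertex does not change it.

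The \emph{threshold problem} asks, given a game, $v$ and $c\in\Q$, whether $\ASV(v)>c$. In the \emph{gap problem} we are also given a rational $\epsilon>0$, and the answer is only required when $|\ASV(v)-c|>\epsilon$. Scaling reduces both problems to integer weights.

\paragraph{Outcomes of Nash responses}
Let $h$ range over the histories from $v$ that are consistent with $\sigma$. The \emph{guarantee} $g_i(h)$ of follower $i$ is the unique bounded solution of
\begin{equation}\label{eq:bellman}
g_i(h)=\operatorname*{opt}_e\big(w_i(e)+\lambda g_i(he)\big).
\end{equation}
Here $e=\sigma(h)$ if $h$ ends in $V_0$. Otherwise $e$ ranges over the outgoing edges, and opt is $\max$ if $h$ ends in $V_i$ and $\min$ if not. So $g_i(h)$ is what follower $i$ can secure after $h$ against the other followers. We write $g_i(v)$ for the empty history. The next lemma is a standard characterization (compare~\cite{GSW15,BRB23}) and is proved in the Appendix.

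\begin{lemma}\label{lem:ne}
A play $\pi$ from $v$ consistent with $\sigma$ is in $\NE_v(\sigma)$ iff $\DS_i(\pi_{\geq n})\geq g_i(\pi_{\leq n})$ for all $n$ and all followers $i$. The set $\NE_v(\sigma)$ is nonempty and compact.
\end{lemma}

\paragraph{Finite horizons}
We now cut the game after $m$ edges and resolve all uncertainty against the leader. Put $g^m_i(h)=-M$ if $|h|=m$, and define $g_i^m$ on shorter histories by~\eqref{eq:bellman}. For a history $\rho$, let
\[
\hDS_0(\rho)=\DS_0(\rho)-\lambda^{|\rho|}M,\qquad \hDS_i(\rho)=\DS_i(\rho)+\lambda^{|\rho|}M\quad(i\geq1).
\]
All these numbers lie in $[-M,M]$. An \emph{$m$-outcome} of $\sigma$ is a history $\rho$ of length $m$ from $v$, consistent with $\sigma$, such that $\hDS_i(\rho_{\geq n})\geq g_i^m(\rho_{\leq n})$ for all $n\leq m$ and $i\geq1$. We also allow $m=\infty$. Then $g_i^\infty=g_i$, the $\infty$-outcomes are the plays of $\NE_v(\sigma)$, and $\hDS=\DS$ on plays. The following is also proved in the Appendix.

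\begin{lemma}\label{lem:horizon}
$(i)$ $g_i^m(h)\leq g_i(h)$, and $g^m_i(h)\to g_i(h)$ as $m\to\infty$.
$(ii)$ If $\pi\in\NE_v(\sigma)$, then $\rho=\pi_{\leq m}$ is an $m$-outcome with $\hDS_0(\rho)\leq\DS_0(\pi)$ and $\hDS_i(\rho)\geq\DS_i(\pi)$ for $i\geq1$.
$(iii)$ Given $m$-outcomes $\rho_m$ for infinitely many $m$, a subsequence of the vectors $\hDS(\rho_m)$ converges to $\DS(\pi)$ for some $\pi\in\NE_v(\sigma)$.
\end{lemma}

By $(ii)$ and $(iii)$, $\ASV(\sigma)(v)>c$ iff, for some finite $m$, all $m$-outcomes of $\sigma$ satisfy $\hDS_0>c$. This only involves the choices of $\sigma$ during the first $m$ steps.

\begin{corollary}\label{cor:re}
The threshold problem is recursively enumerable. If $\ASV(v)>c$, then a finite-memory strategy witnesses it.
\end{corollary}

\section{Adversarial Stackelberg value for two followers and integral $1/\lambda$}\label{sec:dec}

\begin{theorem}\label{thm:dec}
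The threshold problem is decidable for games with at most two followers in which $1/\lambda$ is an integer.
\end{theorem}

By Corollary~\ref{cor:re}, it suffices to find finite certificates for $\ASV(v)\leq c$. In this section $k=2$, the weights are integers, and $\beta=1/\lambda$ is an integer.

\paragraph{What the leader must concede}
A \emph{type} is a triple $\tau=(v,z,\mu)$ with $v\in V$, $z\in\Z+c\Z$ and $\mu\in\{+1,-1\}^2$. Let $x\in\R^2$. A strategy of the leader from $v$ \emph{concedes} $(\tau,x)$ at horizon $m\in\N\cup\{\infty\}$ if
\begin{itemize}
\item[(a)] $g_i^m(v)\leq-x_i$ for some $i$ with $\mu_i=-1$, or
\item[(b)] some $m$-outcome $\rho$ has $\hDS_0(\rho)\leq z$, and $\hDS_i(\rho)\geq x_i$ for all $i$ with $\mu_i=+1$.
\end{itemize}
The sign $+1$ means that follower $i$ has been promised $x_i$ elsewhere, so outcomes that pay him less are harmless. The sign $-1$ means that the leader has to guarantee him more than $-x_i$ here.

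Let $U^m_\tau$ be the set of those $x$ such that every strategy concedes $(\tau,x)$ at horizon $m$, and let $U_\tau=U^\infty_\tau$. By Lemmas~\ref{lem:ne} and~\ref{lem:horizon}, $U_\tau=\bigcap_{m\in\N}U_\tau^m$, and
\begin{equation}\label{eq:goal}
\ASV(v)\leq c\iff(-M,-M)\in U_{(v,c,(+1,+1))}.
\end{equation}
Each $U_\tau$ is closed and downward closed. It is also \emph{saturated}: membership does not change when a coordinate moves within $(M,\infty)$ or within $(-\infty,-M]$. Likewise, we may identify all values $z>M$ with each other, and all values $z<-M$ with each other. This leaves finitely many types. Since $\beta(M-W)\geq M$, the maps $z\mapsto\beta(z-w_0(e))$ respect this identification. Finally, $U^0_\tau$ is defined by a positive Boolean combination of the inequalities $x_1\leq M$ and $x_2\leq M$. Here and below, such combinations may use the constants true and false.

\paragraph{A fixed point characterization}
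Let $X=(X_\tau)_\tau$ be a family of subsets of $\R^2$. For an edge $e$ with target $v'$, let $X_{e,z,\mu}(x_1,x_2)$ be the statement
\[
\big(\beta(x_1-\mu_1w_1(e)),\ \beta(x_2-\mu_2w_2(e))\big)\in X_{(v',\,\beta(z-w_0(e)),\,\mu)}.
\]
We define a monotone operator $\Phi$ on families. For $\tau=(v,z,\mu)$, we put $x\in\Phi(X)_\tau$ iff $x\in U_\tau^0$ and the following holds, where $e,f$ range over the edges leaving $v$.
\begin{itemize}
\item If $v\in V_0$: $\bigwedge_eX_{e,z,\mu}(x)$.
\item If $v\in V_2$: write $X_e^\pm$ for $X_{e,z,(\mu_1,\pm1)}$, and let
\[
\psi_{e,z,\mu_1}[X](s,y)\;=\;X_e^-(s,-y)\wedge\bigvee_fX_f^+(s,y),
\qquad T_e(s)\;=\;\exists y\in\R:\psi_{e,z,\mu_1}[X](s,y).
\]
The condition is
\[
\bigwedge_eT_e(x_1)\wedge\bigvee_eX^+_e(x)\quad\text{if }\mu_2=+1,
\qquad
\bigwedge_e\big(T_e(x_1)\vee X_e^-(x)\big)\quad\text{if }\mu_2=-1.
\]
\item If $v\in V_1$: the same, with the roles of the two followers exchanged.
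\end{itemize}
Let $(\psi_j)_{j\in J}$ list the finitely many formulas $\psi$ that occur here. In each of them, $y$ is the coordinate of the owner of the vertex and $s$ is that of the other follower.

\begin{lemma}\label{lem:gfp}
We have $U=\Phi(U)$, and $X\subseteq\Phi(X)$ implies $X\subseteq U$. Moreover, if $\psi_j[U](s,y)$ holds for some $y$, then it holds for some $y\in[-M,M]$.
\end{lemma}

\begin{proof}
Let $\Phi'$ be $\Phi$ without the condition $x\in U^0_\tau$. We show that $U^{m+1}=\Phi'(U^m)$ for all $m$, including $m=m+1=\infty$. This gives $U=\Phi(U)$, as $U\subseteq U^0$. By induction it also shows that any $X\subseteq\Phi(X)$ is contained in $U^m$ for all finite $m$, hence in $U$.

If $v\in V_0$, a strategy from $v$ consists of an edge $e$ and a strategy after $e$. Its outcomes are those of the latter, preceded by $e$. The claim follows by rescaling.

Let $v\in V_2$; the case $v\in V_1$ is symmetric. Fix $z$, $\mu_1$ and $x_1$. To a strategy $\sigma$ from $v$ we attach two numbers, both taken at horizon $m+1$. The first, $g(\sigma)$, is the guarantee of follower~2. The second, $b(\sigma)$, is $+\infty$ if $\mu_1=-1$ and the guarantee of follower~1 is at most $-x_1$. Otherwise it is the maximum of $\hDS_2$ over the outcomes with $\hDS_0\leq z$ and, if $\mu_1=+1$, with $\hDS_1\geq x_1$. Maxima and suprema of empty sets are $-\infty$. Note that $b(\sigma)>-\infty$ implies $b(\sigma)\geq g(\sigma)$. Put
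\[
B=\inf_\sigma b(\sigma),\qquad G=\sup\{g(\sigma):b(\sigma)=-\infty\}.
\]
By definition, $(x_1,y)\in U^{m+1}_\tau$ means $y\leq B$ if $\mu_2=+1$, and $G\leq-y$ if $\mu_2=-1$.

The strategy $\sigma$ is a tuple of independent strategies $\sigma_e$, one for each edge. Define $g(\sigma_e)$, $b(\sigma_e)$, $B_e$ and $G_e$ as above, in the game where the first move is forced to be $e$. Then, for $X=U^m$,
\begin{equation}\label{eq:edge}
X_e^+(x_1,y)\iff y\leq B_e,\qquad X_e^-(x_1,y)\iff G_e\leq-y.
\end{equation}
We have $g(\sigma)=\max_eg(\sigma_e)$, while the guarantee of follower~1 is a minimum over $e$. Hence the outcomes of $\sigma$ are the outcomes of the $\sigma_e$ that satisfy $\hDS_2\geq g(\sigma)$. It follows that $b(\sigma)=\max_eb(\sigma_e)$ if this maximum is at least $g(\sigma)$, and $b(\sigma)=-\infty$ otherwise.

Call $e$ \emph{decisive} if $G_e>B_f$ for all $f$. Suppose that $b(\sigma)=-\infty$, and pick $e$ with $g(\sigma_e)=g(\sigma)$. Then $b(\sigma_f)<g(\sigma_e)$ for all $f$. So $b(\sigma_e)=-\infty$, $g(\sigma)\leq G_e$, and $e$ is decisive. Conversely, let $e$ be decisive. Choose $\sigma_e$ with $b(\sigma_e)=-\infty$ and with $g(\sigma_e)$ above all $B_f$ and arbitrarily close to $G_e$. Choose the other $\sigma_f$ with $b(\sigma_f)<g(\sigma_e)$. The resulting $\sigma$ has $b(\sigma)=-\infty$ and $g(\sigma)\geq g(\sigma_e)$. Therefore
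\begin{equation}\label{eq:vertex}
G=\max\{G_e:e\text{ decisive}\},\qquad
B=\begin{cases}-\infty&\text{if some edge is decisive,}\\ \max_eB_e&\text{otherwise.}\end{cases}
\end{equation}

By~\eqref{eq:edge}, $T_e(x_1)$ says that $G_e\leq y\leq B_f$ for some real $y$ and some $f$. This implies that $e$ is not decisive. Conversely, suppose that $e$ is not decisive. If $G_e$ is finite, take $y=G_e$. If $G_e=-\infty$, then $B_e\geq-M$, and we take $y=-M$ and $f=e$. In both cases $y\in[-M,M]$. So $T_e(x_1)$ holds iff $e$ is not decisive, and \eqref{eq:edge} and~\eqref{eq:vertex} give the two conditions defining $\Phi'$.
\end{proof}

\paragraph{Cut-offs}
The set $\{s\in\R:\exists y\ \psi_j[U](s,y)\}$ is downward closed. It is closed by the last part of Lemma~\ref{lem:gfp}. So it equals $\{s\in\R:s\leq t_j\}$ for some $t_j\in\R\cup\{\pm\infty\}$. We call the $t_j$ the \emph{cut-offs}.

For any vector $t'=(t'_j)_{j\in J}$, let $\Phi_{t'}$ be obtained from $\Phi$ by replacing each test $\exists y\ \psi_j[X](s,y)$ with $s\leq t'_j$. This operator is monotone in $X$ and in $t'$, and it preserves downward closure. We have $U=\Phi_t(U)$. Thus the statement $x\in U_\tau$ is equivalent to a positive Boolean combination of
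\begin{itemize}
\item statements $(\beta x_1+a_1,\beta x_2+a_2)\in U_{\tau'}$ with $a_1,a_2\in\Z$, and
\item inequalities $x_i\leq\theta$, where $\theta$ is $M$ or a finite cut-off.
\end{itemize}
We call this combination the \emph{unfolding} of the statement. The cut-offs depend on $U$, and $U$ depends on the cut-offs at every depth of the unfolding. We show that they are nevertheless rational.

\paragraph{Medians}
A \emph{term} on $\R^d$ is a function $\ell(\eta)=a\eta_i+r$ with $a\in\Z$ and $r\in\Q$. An \emph{atom} is either a \emph{game atom} $(\ell,\ell')\in U_\tau$ or a \emph{linear atom} $\ell+\ell'\leq0$, where $\ell,\ell'$ are terms. A \emph{bound} is a set $\{\eta:\ell(\eta)\leq\theta\}$ with $\ell$ a term and $\theta\in\R$. In particular, $\R^d$ is a bound. We say that $\xi$ is \emph{optimal} in a set if it belongs to the set and maximizes the first coordinate on it.

\begin{lemma}\label{lem:helly}
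Let $C\subseteq\R^d$ be defined by a conjunction of atoms, and let $H_1,\dots,H_n$ be bounds, $n\geq1$. If $\xi$ is optimal in $C\cap H_1\cap\dots\cap H_n$, then $\xi$ is optimal in $C\cap H_l$ for some $l$.
\end{lemma}

\begin{proof}
Take three points of the plane. In each coordinate, at least two of them are at or above the median, so one of them dominates the coordinatewise median. Hence downward closed subsets of the plane are closed under medians. Terms commute with medians, so $C$ is closed under medians too.

Suppose that each $C\cap H_l$ contains a point with first coordinate above $\xi_1$. We show by induction on $l$ that $C\cap H_1\cap\dots\cap H_l$ does too, which is a contradiction for $l=n$. Let $\eta\in C\cap H_1\cap\dots\cap H_{l-1}$ and $\eta'\in C\cap H_l$ be such points. The median of $\xi,\eta,\eta'$ is in $C$, and its first coordinate is above $\xi_1$. It lies in each of $H_1,\dots,H_l$, because each of them contains two of the three points.
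\end{proof}

\begin{lemma}\label{lem:key}
Let $\xi$ be optimal in the set defined by a finite conjunction $\Gamma_0$ of atoms. Assume that
\begin{equation}\label{eq:nonres}
\beta^n\ell(\xi)-\theta\notin\Z
\end{equation}
for all $n\geq0$, all terms $\ell$ of game atoms of $\Gamma_0$, and all irrational cut-offs $\theta$. Then $\xi_1$ is rational.
\end{lemma}

\begin{proof}
We zoom in on $\xi$, and show that only finitely many pictures occur.

\emph{Unfolding around $\xi$.} We define finite conjunctions of atoms $\Gamma_n$ and finite sets of bounds $\mathcal H_n$, starting with $\mathcal H_0=\emptyset$. Unfold every game atom of $\Gamma_n$, and collect the resulting statements and inequalities that are true at $\xi$. The inequalities with an irrational cut-off form $\mathcal H_{n+1}$. The others, together with the linear atoms of $\Gamma_n$, form $\Gamma_{n+1}$. As unfoldings are positive, a point that satisfies $\Gamma_{n+1}$ and lies in all members of $\mathcal H_{n+1}$ satisfies $\Gamma_n$. The terms of the game atoms of $\Gamma_n$ have the form $\beta^n\ell+a$, where $a\in\Z$ and $\ell$ is a term of a game atom of $\Gamma_0$. By~\eqref{eq:nonres}, $\xi$ is therefore in the interior of every member of every $\mathcal H_n$.

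Let $\zeta_n(\eta)=\beta^n\eta-\lfloor\beta^n\xi\rfloor$, with the floor taken coordinatewise, and let $K_n=\zeta_n^{-1}([0,1]^d)$. The cubes $K_n$ are nested, contain $\xi$, and have diameters tending to $0$. Let $C_n$ be the set of points of $K_n$ that satisfy $\Gamma_n$. It is defined by a conjunction of atoms.

\emph{Finitely many pictures.} We claim that the sets $\zeta_n(C_n\cap H)$, for $n\in\N$ and $H\in\mathcal H_n\cup\{\R^d\}$, form a finite family $\mathcal F$. Let $D$ be a common denominator of the rational cut-offs and of the constants in the terms of $\Gamma_0$. After multiplying inequalities by suitable non-negative powers of $\beta$, each condition in $\Gamma_n$ or $\mathcal H_n$ has one of the forms
\[
(\beta^n\ell+r,\ \beta^n\ell'+r')\in U_\tau,\qquad
\beta^n\ell+\beta^n\ell'+r\leq0,\qquad
\beta^n\ell+r\leq\beta\theta.
\]
Here $\ell,\ell'$ are terms of $\Gamma_0$ or zero, $r,r'\in\frac1D\Z$, and $\theta$ is a cut-off. In the coordinates $\zeta_n$, the function $\beta^n\ell$ is a term with the same slope as $\ell$ and with a constant in $\frac1D\Z$. So we have finitely many kinds of conditions, with additive constants in $\frac1D\Z$. On the unit cube, all sufficiently large constants of a given sign have the same effect; for game atoms this is saturation. Hence the conditions define only finitely many subsets of the cube, and the members of $\mathcal F$ are intersections of these.

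\emph{Optimality recurs.} Say that a bound $H$ \emph{blocks} at $n$ if $\xi$ is optimal in $C_n\cap H$. Call $n$ \emph{special} if some member of $\mathcal H_n\cup\{\R^d\}$ blocks at $n$. Then $0$ is special. If $H$ blocks at $n$, then $\xi$ is optimal in the intersection of $C_{n+1}$, $H$ and all members of $\mathcal H_{n+1}$. By Lemma~\ref{lem:helly}, either $H$ blocks at $n+1$ or $n+1$ is special.

Suppose that there is a last special number, with blocking bound $H$. Then $H$ blocks at all later $n$. But $\xi$ is interior to $H$, so $K_n\subseteq H$ for large $n$. For such $n$ the bound $\R^d$ blocks, a contradiction.

So infinitely many $n$ are special. For each of them, the fractional part of $\beta^n\xi_1$ is the largest first coordinate of a member of $\mathcal F$. Two of these fractional parts coincide, and therefore $\xi_1\in\Q$.
\end{proof}

\paragraph{Rational witnesses}

\begin{lemma}\label{lem:rational}
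Every finite cut-off is rational. For each $j\in J$ there is $y_j^*\in\Q$ such that $\psi_j[U](s,y^*_j)$ holds for all real $s\leq t_j$.
\end{lemma}

\begin{proof}
Let $J_0$ be the set of those $j$ for which $t_j$ is an irrational number, and suppose that $J_0\neq\emptyset$. We work with variables $\eta=(s_j,y_j)_{j\in J_0}$. Let $\xi$ be a point at which $s_j=t_j$ and $\psi_j[U](s_j,y_j)$ holds, for all $j\in J_0$.

Take a coordinate $\xi_i$, a sign, and an irrational cut-off $\theta$. Then $\pm\beta^n\xi_i-\theta\in\Z$ holds for at most one $n$, since two values of $n$ would make $\xi_i$, and then $\theta$, rational. Let $N\in\N$ exceed all these finitely many exponents.

Let $t[s]$ be the vector $t$ with $t_j$ replaced by the variable $s_j$ for each $j\in J_0$. Consider the statements
\begin{equation}\label{eq:unfolded}
\psi_j\big[\Phi^N_{t[s]}(U)\big](s_j,y_j)\qquad(j\in J_0).
\end{equation}
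They hold at $\xi$, because $\Phi_t(U)=U$. Written out, they are positive Boolean combinations of atoms, since every comparison with an irrational cut-off has become a comparison with a variable. Let $\Gamma_0$ be the conjunction of those of their atoms that are true at $\xi$. The terms of its game atoms have the form $\pm\beta^{N+1}\eta_i+a$ with $a\in\Z$, so~\eqref{eq:nonres} holds.

Let $\eta$ satisfy $\Gamma_0$, and hence~\eqref{eq:unfolded}. We show that $s_j\leq t_j$ for all $j\in J_0$. Let $t'$ be the coordinatewise maximum of $t$ and $t[s]$, and let $X=\Phi^N_{t'}(U)$. The sets $X_\tau$ are downward closed. From $U\subseteq\Phi_{t'}(U)$ we get $U\subseteq X\subseteq\Phi_{t'}(X)$. By monotonicity, \eqref{eq:unfolded} gives $\psi_j[X](s_j,y_j)$ for $j\in J_0$.

Now let $j\in J$ and let $s'\leq t'_j$ be real. Then $\exists y\ \psi_j[X](s',y)$ holds. If $s'\leq t_j$, this follows from $U\subseteq X$. Otherwise $j\in J_0$ and $s'\leq s_j$, and we take $y=y_j$. Hence $X\subseteq\Phi_{t'}(X)\subseteq\Phi(X)$, and $X=U$ by Lemma~\ref{lem:gfp}. So $\psi_j[U](s_j,y_j)$ holds for $j\in J_0$, which gives $s_j\leq t_j$.

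Thus $\xi$ maximizes each coordinate $s_j$ subject to $\Gamma_0$. By Lemma~\ref{lem:key}, $t_j$ is rational for $j\in J_0$, a contradiction.

For the second statement we may assume $t_j>-\infty$. Let $s=t_j$ if $t_j$ is finite, and $s=M+1$ otherwise. Let $y_j^*$ be the largest $y\in[-M,M]$ with $\psi_j[U](s,y)$. It exists by Lemma~\ref{lem:gfp} and because the $U_\tau$ are closed. Apply Lemma~\ref{lem:key} in dimension one to $-M\leq y\leq M$ and the atoms of $\psi_j[U](s,y)$ that are true at $y^*_j$. Condition~\eqref{eq:nonres} is now empty, so $y^*_j\in\Q$. By downward closure and saturation, $y^*_j$ works for all reals up to $t_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
A \emph{certificate} consists of an integer $D\geq1$ and a family $X$ such that:
\begin{itemize}
\item each $X_\tau$ is the intersection of a saturated set with the grid $(\frac1D\Z)^2$;
\item $X\subseteq\Phi(X)$ and $(-M,-M)\in X_{(v,c,(+1,+1))}$.
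\end{itemize}
A family as in the first item has a finite description. For such a family, any $y$ that satisfies some $\psi_j[X](s,y)$ lies in $\frac1{\beta D}\Z$. So after scaling, the second item is a sentence of Presburger arithmetic. Certificates can therefore be enumerated.

If a certificate exists, then $\ASV(v)\leq c$ by Lemma~\ref{lem:gfp} and~\eqref{eq:goal}. Conversely, suppose that $\ASV(v)\leq c$. Let $D$ be a common denominator of the $y^*_j$, and let $X_\tau=U_\tau\cap(\frac1D\Z)^2$. When we verify $x\in\Phi(U)_\tau$ for a grid point $x$ using the witnesses $y^*_j$, we only consult $U$ at grid points. Hence $X\subseteq\Phi(X)$, and $X$ is a certificate. So $\ASV(v)\leq c$ is recursively enumerable, and so is its complement by Corollary~\ref{cor:re}.
\end{proof}

\section{Adversarial Stackelberg value in the other cases}\label{sec:undec}

Both undecidability proofs use the same three tools: exits, counter machines with errors, and menus. Weights that are not mentioned are zero.

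\paragraph{Games with exits}
In a \emph{game with exits}, some edges leaving vertices of followers are marked as \emph{exits}. Only vertices of the leader may be reachable after an exit, so her strategy determines the rest of the play. A play consistent with her strategy $\sigma$ is \emph{stable} if no follower would get a strictly larger payoff by leaving it through an exit at one of his vertices. Let $\SV(v)$ be the supremum over $\sigma$ of the infimum of $\DS_0$ over the stable plays from $v$.

\begin{lemma}\label{lem:veto}
Let $k\geq2$ and $r\geq2$. From a game with exits that has $k$ followers and discount factor $\lambda^r$, one can construct a game with $k$ followers and discount factor $\lambda$ in which $\ASV(v)$ equals $\SV(v)$.
\end{lemma}

\begin{proof}
Replace each edge by a path of $r$ edges, the first of which carries the weights. The new vertices belong to the leader, with one exception. If the edge leaves a vertex of follower $i$ and is not an exit, then its first new vertex belongs to some other follower. That vertex also gets a \emph{veto} edge to a sink, with weight $-L$ for every follower. Let $M$ bound the absolute values of the discounted sums of veto-free paths. Choose $L$ with $\lambda L\geq2M$ and $(1-\lambda)L>M$. The strategies of the leader are unchanged. The veto-free plays are the plays of the original game, with the same payoffs.

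The outcome of a Nash response contains no veto: from that point on, a veto yields $-L$, while declining yields at least $-M-\lambda L>-L$. It is stable, because exits are possible deviations.

Conversely, let $\pi$ be stable. Let the followers follow $\pi$, and veto at every opportunity outside $\pi$. Deviating through an exit is not profitable. Counted from the point of deviation, a veto yields $-L\leq-M$. Any other deviation is vetoed at once by another follower, and yields at most $M-\lambda L\leq-M$. So $\pi$ is the outcome of a Nash response.
\end{proof}

From now on we fix $r\geq2$ such that $\delta=\lambda^{2r}\leq1/10$. We build games with exits and discount factor $\lambda^r$, so that two edges discount by $\delta$.

\paragraph{Counter machines with one-sided errors}
Configurations are pairs in $\N^2$, ordered lexicographically. There are seven \emph{instructions}, which we identify with the digits $1,\dots,7$. They are increment, decrement and zero test for each counter, and the test $Z$ that both counters are zero. Each instruction is a partial map on $\N^2$. It is a restriction of a translation, so it is strictly increasing.

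A \emph{machine} is a finite graph whose transitions are labelled by instructions, with an initial and a final state. The initial state has no incoming transition and a single outgoing one, labelled $Z$. All transitions into the final state are labelled $Z$, and it is the only state with no outgoing transition. A \emph{schedule} is the label $I_1\cdots I_n$ of a path from the initial to the final state. The machine \emph{halts} if $I_n\circ\dots\circ I_1$ is defined at $(0,0)$ for some schedule. Halting is $\Sigma^0_1$-complete~\cite{Min67}.

\begin{lemma}\label{lem:sandwich}
Let $I_1\cdots I_n$ be a schedule, and let $\alpha^+_l,\alpha^-_l$ be in the domain of $I_l$ for each $l$. If $\alpha^+_{l+1}\leq I_l(\alpha^+_l)$ and $\alpha^-_{l+1}\geq I_l(\alpha^-_l)$ for all $l<n$, then the machine halts.
\end{lemma}

\begin{proof}
We have $\alpha^+_1=\alpha^-_1=(0,0)$. By induction, $\alpha^+_{l+1}\leq I_l(\alpha^+_l)\leq I_l(\alpha^-_l)\leq\alpha^-_{l+1}$ for all $l<n$. We also have $\alpha^+_n=\alpha^-_n=(0,0)$. Instructions are injective, so backward induction turns all these inequalities into equalities.
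\end{proof}

\paragraph{Menus}
For a finite or infinite word $s=s_1s_2\cdots$ over $\{0,\dots,7\}$, let $\num s=\sum_{n\geq1}s_n\delta^n\in[0,1)$. As $\delta\leq1/10$, this map is strictly increasing on infinite words for the lexicographic order. So if $u,u'$ belong to a prefix-free set of finite words, then
\begin{equation}\label{eq:compare}
\num{u0^\omega}<\num{u'1^\omega}\iff u\leq u'.
\end{equation}
Let $\code^+(a,b)=1^a01^b0$ and $\code^-(a,b)=0^a10^b1$. Each code is prefix-free. The first preserves the order of configurations and the second reverses it. For an instruction $I$, define
\begin{align*}
R_I^\pm&=\big\{\big(\code^\pm(\alpha),\ \code^\pm(I(\alpha))\big):\alpha\in\operatorname{dom}I\big\},\\
S_I^\pm&=\big\{\big(I\,u\,0\,\code^\pm(\alpha),\ u\,0\,\code^\pm(I(\alpha))\big):\alpha\in\operatorname{dom}I,\ u\in\{1,\dots,7\}^*\big\}.
\end{align*}
Let $R$ be one of these sets. A \emph{proper choice} is a pair $(u0^\omega,u'1^\omega)$ with $(u,u')\in R$, viewed as an infinite word of pairs of digits. The word $u'$ arises from $u$ by at most two insertions or deletions of letters, at places that a finite automaton recognizes. Hence the finite prefixes of proper choices form a regular language.

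The \emph{menu} for $R$ is a trim deterministic automaton for this language, with all vertices given to the leader and each transition made two edges long. In the menu she spells a pair $(s,s')$, which can be any limit of proper choices. We write $\inn=\num s$ and $\out=\num{s'}$. With weights proportional to the digits, an exit into the menu can pay any player a fixed rational multiple of $\inn$ or of $\out$. Proper choices are dense, so:
\begin{itemize}
\item[$(*)$] If finitely many choices in menus satisfy finitely many strict linear inequalities in their values $\inn$ and $\out$, then some proper choices satisfy the same inequalities.
\end{itemize}

A \emph{gate} is a vertex of a follower with an exit into a menu and at most one other edge, called \emph{pass}. Consecutive gates will be two edges apart, with a vertex of the leader between them. Payments at a gate are stated as discounted sums counted from that gate.

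\paragraph{Three followers}

\begin{theorem}\label{thm:three}
Let $\lambda\in(0,1)$ be rational. From a machine one can construct a game with three followers and discount factor $\lambda$ such that $\ASV(v)=1$ if the machine halts, and $\ASV(v)=0$ otherwise. Hence the gap problem is undecidable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:veto}, it suffices to obtain these values for $\SV(v)$. The leader chooses a path of the machine from its initial state, one transition at a time. The $l$-th transition, with label $I_l$, gives rise to gate $2l-1$ with the menu for $R^+_{I_l}$, followed by gate $2l$ with the menu for $R^-_{I_l}$. She chooses the next transition at her vertex after gate $2l$. If the transition enters the final state, gate $2l$ has no pass edge. The first transition is forced, and $v$ is gate~$1$.

For $j\in\Z$, let $P_j\in\{1,2,3\}$ be congruent to $j$ modulo $3$. Gate $j$ belongs to follower $P_j$. The graph is finite, since we only need to remember the current transition and $j\bmod6$. Let $\inn_j$ and $\out_j$ be the values chosen in the menu of gate $j$. The payments at gate $j$ are:
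\[
\begin{array}{c|ccc}
&P_j&P_{j-1}&P_{j-2}\\ \hline
\text{exit}&\delta^2\,\out_j&1&\inn_j\\
\text{pass}&0&0&1
\end{array}
\]
The leader's total payoff is $1$ if the play exits at gate $1$ or $2$, and $0$ otherwise. This can be arranged because these two gates are never revisited.

\begin{figure}[h]
\centering
\begin{tikzpicture}[->,>=stealth,thick]
\node[draw,minimum size=8mm] (a) at (0,0) {$j$};
\node[draw,minimum size=8mm] (b) at (3,0) {$j+1$};
\node[draw,minimum size=8mm] (c) at (6,0) {$j+2$};
\node (d) at (9,0) {$\geq\delta^2$};
\node (ea) at (0,-1.5) {$\delta^2\,\out_j$};
\node (eb) at (3,-1.5) {$\delta$};
\node (ec) at (6,-1.5) {$\delta^2\,\inn_{j+2}$};
\draw (a) -- (b); \draw (b) -- (c); \draw (c) -- (d);
\draw (a) -- (ea); \draw (b) -- (eb); \draw (c) -- (ec);
\end{tikzpicture}
\caption{Payoffs of the owner of gate $j$, counted from that gate. Exits point downwards.}
\label{fig:gates}
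\end{figure}

Fig.~\ref{fig:gates} shows what $P_j$ receives from gate $j$ on. As $\out_j<1$, he can regret passing only if the play exits at gate $j+2$. He then does so exactly when $\inn_{j+2}<\out_j$. So the plays that exit at gate $1$ or $2$ are stable, and so is a play that never exits. For $j\geq1$, the play that exits at gate $j+2$ is stable iff $\inn_{j+2}\geq\out_j$.

Consequently $\SV(v)\in\{0,1\}$, and $\SV(v)=1$ iff there are a schedule $I_1\cdots I_n$ and choices in the menus with
\[
\inn_{j+2}<\out_j\qquad(1\leq j\leq2n-2).
\]
By $(*)$ we may take the choices to be proper, given by configurations $\alpha^+_l$ at gate $2l-1$ and $\alpha^-_l$ at gate $2l$. By~\eqref{eq:compare}, the inequalities are then exactly those of Lemma~\ref{lem:sandwich}. So they imply that the machine halts. Conversely, the configurations of a halting run satisfy them.
\end{proof}

In these games the value of a given finite-memory strategy is computable, because its path and its choices in the menus are finite or ultimately periodic. So, although finite memory suffices by Corollary~\ref{cor:re}, the memory needed to come within $1/2$ of the value has no computable bound. With one follower there is such a bound~\cite{FGR20}.

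\paragraph{Two followers and non-integral $1/\lambda$}

\begin{theorem}\label{thm:two}
Let $\lambda\in(0,1)$ be rational with $1/\lambda\notin\N$. From a machine one can construct a game with two followers and discount factor $\lambda$ such that $\ASV(v)>0$ iff the machine halts.
\end{theorem}

Write $\delta=p/q$ in lowest terms. The hypothesis says that $p\geq2$. It is used only through the following lemma.

\begin{lemma}\label{lem:dense}
Start from $z=0$ and apply maps $z\mapsto(qz-a)/p$ with $a\in\{-q,\dots,q\}$, so that every value after the initial one lies in $(0,1)$. The values that can be reached are dense in $(0,1)$.
\end{lemma}

\begin{proof}
We show by induction on $m\geq1$ that $z'=N/p^m$ can be reached whenever $0<N<p^m$ and $p\nmid N$. For $m=1$, take $a=-N$. For $m\geq2$, choose $0\leq N'<p^{m-1}$ with $qN'\equiv N\pmod{p^{m-1}}$. Then $p\nmid N'$, so $z=N'/p^{m-1}$ can be reached. The number $a=qz-pz'$ is an integer in $(-p,q)$, and it takes $z$ to $z'$.
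\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Again we build a game with exits and use Lemma~\ref{lem:veto}. Call a play \emph{bad} if it is stable and has $\DS_0\leq0$.

\emph{The loading phase.} The vertex $v$ belongs to follower~1. It has an exit to a sink, which pays $1$ to the leader and $0$ to the followers. Its other edge starts the first \emph{round}. A round takes two edges, neither of which is an exit.

First the leader picks $a\in\{-q,\dots,q\}$ and announces whether she stops. This edge pays $a/q$ both to her and to follower~1. Then follower~2 moves. He may always go to one of two \emph{alarms}. Otherwise he starts the next round if she has not stopped, and he enters one of two \emph{corridors}, $+$ or $-$, if she has. An alarm is a vertex of the leader with a single edge to a sink. With $K=2/\delta$, this edge pays the leader and follower~1 the pair $(-K,0)$ for the first alarm, and $(1,K)$ for the second.

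After a history $h$ in this phase we have $\DS_0(h)=\DS_1(h)$. Let $z=-\DS_0(h)/\lambda^{r|h|}$ be the \emph{residual}. It starts at $0$, and a round changes it to $(qz-a)/p$. Consider a continuation of $h$ worth $x_0$ to the leader and $x_1$ to follower~1. The whole play has $\DS_0\leq0$ iff $x_0\leq z$. It meets the stability condition at $v$ iff $x_1\geq z$. So the first alarm gives a bad play iff $z\in[-K,0]$, and the second iff $z\in[1,K]$.

\emph{The corridors.} Corridor $\pm$ begins at its gate~$1$. The leader chooses a path of the machine as in Theorem~\ref{thm:three}, but now the $j$-th transition gives a single gate $j$, with the menu for $S^\pm_{I_j}$. Odd gates belong to follower~2 and even gates to follower~1. The payments at gate $j$ are:
\[
\begin{array}{c|ccc}
&\text{owner}&\text{other follower}&\text{leader}\\ \hline
\text{exit}&\delta\,\out_j&\inn_j&0\\
\text{pass}&0&1&\delta I_j
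\end{array}
\]
If the transition enters the final state, the pass edge leads to a sink. It then also pays $1$ to the owner and $\delta\num{01^\omega}$ more to the leader.

Suppose that the corridor is entered with residual $z\in(0,1)$, and put $\out_0=z$. A follower who passes gate $j$ can regret it only if the play exits at gate $j+1$. The same holds for follower~1 at $v$, with $j=0$. Hence:
\begin{itemize}
\item The play that exits at gate $j$ is stable iff $\inn_j\geq\out_{j-1}$. Counted from gate~$1$, it pays the leader $\num{I_1\cdots I_{j-1}}$.
\item The play that never exits is stable. It pays her $\num{I_1I_2\cdots}$ if her path is infinite, and $\num{\bar I01^\omega}$ if her path is finite, with schedule $\bar I$.
\end{itemize}

\emph{If the machine halts.} Let $\bar I=I_1\cdots I_n$ be the schedule of a halting run, and let $\alpha_j$ be the configuration to which $I_j$ is applied. By Lemma~\ref{lem:dense}, the leader can keep the residual in $(0,1)$ after each round and stop with
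\[
\num{\bar I\,0\,11\,0^\omega}<z<\num{\bar I\,0\,1^\omega}.
\]
In both corridors she follows this run. At gate $j$ she makes the proper choice with $u=I_{j+1}\cdots I_n$ and $\alpha=\alpha_j$. Then $\inn_1<z$, since $\code^\pm(0,0)\in\{00,11\}$. Also $\inn_{j+1}<\out_j$ by~\eqref{eq:compare}. So no play is bad. Only finitely many plays are consistent with this strategy, so $\SV(v)>0$.

\emph{If $\SV(v)>0$.} Fix a strategy with no bad play. A round that starts with a residual in $[0,1)$ ends with one in $[-K,K]$. Because of the alarms, the new residual is in fact in $(0,1)$. If the leader never stopped, loading forever would give $\DS_0=\DS_1=0$, a bad play. So she stops, and both corridors are entered with the same $z\in(0,1)$.

Fix a corridor. Say that $j\geq0$ is \emph{good} if gates $1,\dots,j$ exist and $\inn_l<\out_{l-1}$ for $1\leq l\leq j$. Let $j\geq1$ be good. By $(*)$, these inequalities also hold for some proper choices $(u_l,\alpha_l)$, $l\leq j$. The words $u\,0\,\code^\pm(\alpha)$ form a prefix-free set, so~\eqref{eq:compare} gives
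\begin{equation}\label{eq:step}
I_{l+1}u_{l+1}\,0\,\code^\pm(\alpha_{l+1})\ \leq\ u_l\,0\,\code^\pm(I_l(\alpha_l))\qquad(l<j).
\end{equation}
The words $u0$ also form a prefix-free set, so $I_{l+1}u_{l+1}0\leq u_l0$. Together with $\inn_1<z$, this gives
\begin{equation}\label{eq:chain}
I_1\cdots I_j0\ \leq\ I_1\cdots I_ju_j0\ \leq\ \cdots\ \leq\ I_1I_2u_20\ \leq\ I_1u_10
\qquad\text{and}\qquad\num{I_1u_10}<z.
\end{equation}
In particular $\num{I_1\cdots I_j}<z$, and this also holds for $j=0$. So if $j$ is good and gate $j+1$ exists, the play that exits there has $\DS_0<0$. It cannot be stable, so $j+1$ is good. By induction, the index of every gate is good.

If the leader's path were infinite, then $\num{I_1I_2\cdots}\leq z$, and never exiting would be bad. So her path is finite, with some schedule $\bar I=I_1\cdots I_n$, and
\begin{equation}\label{eq:window}
\num{\bar I0\,0^\omega}<z<\num{\bar I0\,1^\omega}.
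\end{equation}
Take $j=n$. From $\num{I_1u_10}<z$, \eqref{eq:window} and~\eqref{eq:compare} we get $I_1u_10\leq\bar I0$. So the chain in~\eqref{eq:chain} consists of equalities, that is, $u_l=I_{l+1}\cdots I_n$ for all $l$. Now~\eqref{eq:step} says that $\alpha_{l+1}\leq I_l(\alpha_l)$ in corridor $+$, and that $\alpha_{l+1}\geq I_l(\alpha_l)$ in corridor $-$.

Finally, \eqref{eq:window} holds in both corridors with the same $z$. By~\eqref{eq:compare}, their schedules are equal. The machine halts by Lemma~\ref{lem:sandwich}.
\end{proof}

Theorem~\ref{thm:main} follows from Corollary~\ref{cor:re} and Theorems~\ref{thm:dec}, \ref{thm:three} and~\ref{thm:two}.

\paragraph{One follower and non-integral $1/\lambda$}
The problem {\sf TDS} asks, given rationals $a,b,t$ and $\lambda$, whether $t=\sum_{n\geq0}s_n\lambda^n$ for some $s\in\{a,b\}^\omega$. In~\cite{FGR20} it is reduced to a non-strict threshold problem for the cooperative value. A variant of that game shows that the last entry of our table faces the same obstacle.

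\begin{proposition}\label{prop:tds}
The complement of {\sf TDS} reduces to the threshold problem with one follower and the same discount factor.
\end{proposition}

\begin{proof}
Discarding trivial instances and applying an affine change, we may assume that $\{a,b\}=\{0,1\}$ and $0\leq t\leq1/(1-\lambda)$. Write $[s]=\sum_{n\geq0}s_n\lambda^n$. The instance is negative iff $[u01^\omega]<t<[u10^\omega]$ for some finite word $u$. Indeed, if there is no such $u$, we can choose digits one at a time so that each prefix $u$ satisfies $[u0^\omega]\leq t\leq[u1^\omega]$. If there is one, then $\lambda<1/2$, so $[\,\cdot\,]$ is strictly increasing, and no word lies strictly between $u01^\omega$ and $u10^\omega$.

Let the follower either move to a sink with weights $(-\lambda t,\lambda t)$, or move with zero weights to a vertex of the leader. That vertex has loops with weights $(0,0)$ and $(-1,1)$. It also has an edge with weights $(0,1)$ to a vertex whose only edge is a loop with weights $(-1,0)$. A strategy of the leader offers the payoffs $(-\lambda x,\lambda y)$, where either $x=y$, or $(x,y)=([u01^\omega],[u10^\omega])$ for a word $u$ of her choice. The value of this strategy exceeds $-\lambda t$ iff $x<t<y$. So $\ASV(v)>-\lambda t$ iff the instance is negative.
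\end{proof}

\section{Appendix}

\subsection{Proofs of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:ne}]
Iterating~\eqref{eq:bellman} and using that $g_i$ is bounded gives two facts. If follower $i$ picks maximizing edges after $h$, his continuation payoff is at least $g_i(h)$. If the other followers pick minimizing edges after $h$, it is at most $g_i(h)$.

If one of the inequalities of the lemma fails, follower $i$ gains by switching to maximizing edges after $\pi_{\leq n}$. If they all hold, let the followers follow $\pi$. After a first deviation, by follower $i$, let the others pick minimizing edges for $g_i$. This is a Nash response with outcome $\pi$.

The play in which each follower picks maximizing edges for his own guarantee satisfies the inequalities, so $\NE_v(\sigma)\neq\emptyset$. Each inequality defines a closed subset of the compact space of plays consistent with $\sigma$, so $\NE_v(\sigma)$ is compact.
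\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:horizon}]
Backward induction with~\eqref{eq:bellman} gives $0\leq g_i(h)-g_i^m(h)\leq2M\lambda^{m-|h|}$, which proves $(i)$.

For $(ii)$, replacing the continuation payoffs after $m$ edges by $-M$ for the leader and by $M$ for the followers can only lower her payoff and raise theirs. In particular, $\hDS_i(\rho_{\geq n})\geq\DS_i(\pi_{\geq n})\geq g_i(\pi_{\leq n})\geq g_i^m(\rho_{\leq n})$ for $n\leq m$ and $i\geq1$.

For $(iii)$, by K\"onig's lemma a subsequence of the $\rho_m$ shares longer and longer prefixes with some play $\pi$ consistent with $\sigma$. For fixed $n$, along this subsequence $\hDS_i((\rho_m)_{\geq n})\to\DS_i(\pi_{\geq n})$ for every player $i$, and $g_i^m((\rho_m)_{\leq n})\to g_i(\pi_{\leq n})$ for every follower $i$. So $\pi\in\NE_v(\sigma)$ by Lemma~\ref{lem:ne}, and the case $n=0$ gives the convergence of the payoffs.
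\end{proof}

\end{document}
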